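# Matching Bounds on the Failure Exponent of $\ell_2/\ell_2$ Reconstruction from Kerdock and Delsarte-Goethals Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic sensing matrices built from Delsarte-Goethals codes reconstruct most sparse signals rather than all of them. This paper asks how small the failure probability can be made when an arbitrary signal has its entries placed in random order. For the $N\times N^2$ Kerdock matrix, a sufficiently large fixed approximation constant, and every sparsity $k\le cN/\log N$, the least failure probability of $\ell_2/\ell_2$ reconstruction by any decoder is $\exp(-\Theta(N\log(2\kappa)/\kappa))$, where $\kappa=\min(k,\sqrt N)$. For an $N\times\mathcal C$ Delsarte-Goethals matrix with coherence bound $\mu\le(\log_2N)^{-4}$, it is $\mathcal C^{-\Theta(1/\mu)}$ throughout the range $\sqrt2/\mu\le k\le cN/\log\mathcal C$. We also find the order of the optimal exponent in the Statistical Restricted Isometry Property for fixed amplitudes. The lower bounds apply to decoders of unlimited complexity. The decoders that match them use exhaustive search.

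## I. Introduction

Compressed sensing reconstructs a nearly $k$-sparse vector $\alpha\in\mathbb R^{\mathcal C}$ from $N\ll\mathcal C$ noisy measurements $f=\Phi\alpha+\nu$. Let $\alpha_k$ retain the $k$ largest entries of $\alpha$, and put $\sigma_k(\alpha)=\|\alpha-\alpha_k\|$, where unmarked norms are Euclidean. An $\ell_2/\ell_2$ guarantee bounds the reconstruction error by a constant times $\sigma_k(\alpha)+\|\nu\|$. Cohen, Dahmen and DeVore [4] showed that no matrix with $N\ll\mathcal C$ gives such a guarantee for all signals, whereas a Gaussian matrix gives it for each signal with failure probability $e^{-cN}$. For any random matrix, the number of rows must be at least of order $\log(1/\delta)$ at failure probability $\delta$ [5], and at least of order $k\log(\mathcal C/k)$ [6].

Calderbank, Howard and Jafarpour [1] move the randomness from the matrix to the signal. Their $r$th Delsarte-Goethals matrix has $N=2^m$ rows, $\mathcal C=N^{r+2}$ columns, and coherence at most $\mu=2^r/\sqrt N$. The case $r=0$ is the Kerdock matrix. The significant entries of the signal are placed at random, and the others are white noise. Their $\ell_2/\ell_2$ analysis rests on the Statistical Restricted Isometry Property (StRIP): the energy of a randomly placed $k$-sparse vector is preserved to within $1\pm\epsilon$, except with probability
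$$2\exp\left(-\frac{[\epsilon-(k-1)/(\mathcal C-1)]^2}{32\,\mu^2k}\right).\tag{1}$$

The same authors later improved the constant in (1) [2], and gave a support recovery algorithm with failure probability $O(1/\mathcal C)$ [3]. Tropp [7] and Barg, Mazumdar and Wang [8] bound the conditioning of random submatrices, with failure exponents that are at most of order $N/k$ for these matrices. We know of no earlier matching bounds on the failure exponent. The following quantity measures how far it can be improved.

**Definition 1.** Let $\pi$ be a uniformly random permutation of $\{1,\dots,\mathcal C\}$, and let $\alpha^\pi$ have entry $\alpha_j$ in position $\pi_j$. The *optimal failure probability* with approximation constant $K$ is
$$\delta(k,K)=\inf_\Delta\ \sup_{\alpha\in\mathbb R^{\mathcal C},\ \nu\in\mathbb C^N}\Pr\Big[\|\Delta(\Phi\alpha^\pi+\nu)-\alpha^\pi\|>K\big(\sigma_k(\alpha)+\|\nu\|\big)\Big].$$
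The infimum is over all decoders $\Delta$, including randomized ones.

For the Kerdock matrix and every sufficiently large fixed $K$, we prove that
$$\ln\frac1{\delta(k,K)}\asymp\begin{cases}(N/k)\ln 2k,&1\le k\le\sqrt N,\\[2pt] \sqrt N\ln N,&\sqrt N\le k\le cN/\ln N.\end{cases}\tag{2}$$
Below $\sqrt N$, the exponent $N/k$ of (1) can therefore be raised by a factor of order $\ln 2k$ and no more. Above $\sqrt N$ the true exponent stops decreasing. The Gaussian exponent $N$ is attained only for bounded $k$.

For every order $r\le m/2-4\log_2m$ we prove that $\delta(k,K)=\mathcal C^{-\Theta(1/\mu)}$ when $K\ge24$ and $\sqrt2/\mu\le k\le cN/\ln\mathcal C$. For the same orders and fixed $\epsilon<1$, the best replacement for (1) that is valid for all fixed amplitudes is $\mathcal C^{-\Theta(\epsilon/\mu)}$, whenever $3\epsilon/\mu\le k\le\epsilon\mathcal C/32$.

The lower bound for large $k$ uses the classical comb example [10], and it already holds in the white noise model of [1]. The lower bound for small $k$ uses a non-Gaussian tail and measurement noise. It comes from a null vector, built from a geometric progression in $\mathbb F_{2^m}$, whose energy is concentrated on $k$ entries. Among the upper bounds, the StRIP estimate is related to a theorem of Krahmer and Ward [9], which gives failure probability $e^{-c\epsilon/\mu}$ when the *signs* of the signal are random. We use no random signs and gain a factor $\ln\mathcal C$ in the exponent. Our conditioning argument adapts the recursion and sparsification of Tikhomirov [11], using Maurey's empirical method.

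## II. Delsarte-Goethals Codes

Throughout, $m$ is odd and sufficiently large in terms of any fixed parameters, and
$$\mu=2^r/\sqrt N\le m^{-4},\qquad \ell=\log_2\mathcal C\le m^2 .$$
The letter $c$ denotes a positive absolute constant that may change from line to line.

Identify $F=\mathbb F_{2^m}$ with binary $m$-tuples through the basis $1,\xi,\dots,\xi^{m-1}$, where $\xi$ is primitive. The set $DG(m,r)$ consists of the matrices $P$ of the symmetric bilinear forms
$$B(x,y)=\operatorname{Tr}\Big(t_0xy+\sum_{l=1}^rt_l\big(x^{2^l}y+xy^{2^l}\big)\Big),\qquad t_0,\dots,t_r\in F .$$
We normalize the columns of $\Phi$ to unit length:
$$\varphi_{P,b}(x)=N^{-1/2}\,i^{wt(d_P)+2wt(b)}\,i^{Q(x)},\qquad Q(x)=xPx^\top+2bx^\top \bmod 4 .$$
Here $d_P$ is the diagonal of $P$ and $wt$ is the Hamming weight. We have
$$Q(x+y)=Q(x)+Q(y)+2B(x,y),\qquad Q(x)\equiv B(x,x)\pmod 2 .$$

For each $P$ the columns form an orthonormal basis. The basis with $P=0$ is real and is called the Walsh basis. Distinct columns have inner product at most $\mu$ in modulus [1], [2]. Thus $H=\Phi^\dagger\Phi-I$ has zero diagonal and entries bounded by $\mu$. We write $\langle f,g\rangle=f^\dagger g$.

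The columns sum to zero, as required in [2]. Indeed, summing over $b$ annihilates every row except the all-ones row. In that row the summand is proportional to $(-1)^{\sum_{i\le j}P_{ij}}$. This character of $DG(m,r)$ is nontrivial because
$$\sum_{0\le i\le j<m}\xi^{i+j}=\frac{(1-\xi^m)(1-\xi^{m+1})}{(1-\xi)(1-\xi^2)}\neq0 .$$

The first lemma controls the correlation of a random column with a fixed vector. Its use of self-dual codes follows the computation of moments of stabilizer states [12].

**Lemma 1.** *Let $u\in\mathbb C^N$ be a unit vector, let $\varphi$ be a uniformly random column, and put $W=N|\langle\varphi,u\rangle|^2$. With $\gamma=2^{-11}$,*
$$\mathbb EW=1,\qquad \mathbb EW^2\le2,\qquad \mathbb E\big[W^{4/3};\,W>N^{3/16}\big]\le\mathcal C^{-\gamma}.$$

*Proof.* The first identity holds in each orthonormal basis. Expand $\mathbb EW^d$ as a sum over $(x_1,\dots,x_{2d})\in F^{2d}$. Averaging over $b$ removes a term unless $\sum x_j=0$. In that case $\sum_{j\le d}Q(x_j)-\sum_{j>d}Q(x_j)=2\Lambda(B)$, where
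$$\Lambda(B)=\sum_{i<j}B(x_i,x_j)+\sum_{j>d}B(x_j,x_j).$$
Hence $\mathbb EW^d$ is at most the sum of $\prod_j|u(x_j)|$ over the tuples for which $\sum x_j=0$ and $\Lambda$ vanishes on $DG(m,r)$.

For $d=2$ and $B(x,y)=\operatorname{Tr}(txy)$ we get $\Lambda(B)=\operatorname{Tr}(t(x_1+x_3)(x_2+x_3))$. This forces $\{x_1,x_2\}=\{x_3,x_4\}$, so $\mathbb EW^2\le2$.

Now let $d\le r+1$. The $x_j$ span a space with a basis $e_1,\dots,e_w$, where $w\le2r+1$. We claim that every symmetric form on this space is a restriction of a form in $DG(m,r)$. Suppose that $\sum_{i\le j}c_{ij}B(e_i,e_j)=0$ for all $B$ in $DG(m,r)$. Let $A$ be the binary alternating matrix with entries $c_{ij}$ above the diagonal, and put $e^{(l)}=(e_1^{2^l},\dots,e_w^{2^l})$. Varying $t_l$ gives $e^{(l)}Ae^{(0)\top}=0$ for $1\le l\le r$. Since $A$ is alternating, the Frobenius map extends this to $-r\le l\le r$. These vectors $e^{(l)}$ span $F^w$ by the Moore determinant. So $Ae^{(0)\top}=0$, and $A=0$ because the $e_i$ are independent over $\mathbb F_2$. Varying $t_0$ then gives $\sum c_{ii}e_i^2=0$, so all $c_{ij}$ vanish. This proves the claim.

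For a contributing tuple, $\Lambda$ therefore vanishes on $\lambda(x)\lambda'(y)+\lambda'(x)\lambda(y)$ for all linear functionals $\lambda,\lambda'$. This says that $\sum_j\lambda(x_j)\lambda'(x_j)=0$. The code $\{(\lambda(x_j))_j\}$ is thus self-orthogonal. It lies in one of the $\prod_{i=1}^{d-1}(2^i+1)\le2^{d^2}$ binary self-dual codes of length $2d$ [14, Ch. 19]. The coordinates of a self-dual code split into two information sets, so by Cauchy-Schwarz each code contributes at most $1$. Hence $\mathbb EW^d\le2^{d^2}$ for $d\le\max(2,r+1)$.

Take $d=\min\{\max(2,r+1),\lfloor m/32\rfloor\}$. Then $d\ge2$ and $dm\ge\ell/64$. The last expectation in the lemma is at most $2^{d^2}N^{-(3/16)(d-4/3)}\le2^{-dm/32}\le\mathcal C^{-\gamma}$. ∎

**Lemma 2.** *Let $n=\sqrt2/\mu$. There are vectors $\alpha,\alpha'$ with $\Phi\alpha=\Phi\alpha'$, each having exactly $n$ nonzero entries, all equal to $\pm1$. The vector $\alpha$ is supported on the Walsh basis, and $\alpha'$ on one other basis.*

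*Proof.* Put $h=(m+1)/2-r$, so that $n=2^h$. We first find a nonzero $P$ with $wt(d_P)$ even whose form vanishes on $U\times U$, for some subspace $U$ of codimension $h$.

If $r=0$, take any nonzero $P$ with $wt(d_P)$ even. Its form is alternating on a hyperplane, which contains a totally isotropic subspace of dimension $(m-1)/2$.

If $r\ge1$, consider the $2^{rm}$ alternating forms with $t_0=0$. For odd $m$, a set of alternating forms whose differences have rank at least $2d$ has at most $2^{m((m+1)/2-d)}$ members [13]. So one of our nonzero forms has rank at most $2h$, and it has the required subspace $U$.

On $U$ the function $Q$ is twice a linear functional, so we may choose $b$ with $Q|_U=0$. The indicator $1_U$ is a multiple of the sum of the $n$ characters that are trivial on $U$. Since $1_U=i^Q1_U$, it has the same expansion in the basis $P$. The initial phases in both bases are $\pm1$. ∎

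## III. Signals That Defeat Every Decoder

**Theorem 3.** *If $k\ge\sqrt2/\mu$, then $\delta(k,K)\ge\frac12\mathcal C^{-\sqrt2/\mu}$ for every $K$.*

*Proof.* Take $\alpha,\alpha'$ from Lemma 2 and $\nu=0$. The guarantee requires exact reconstruction. On the input $\Phi\alpha=\Phi\alpha'$, the decoder misses one of the two vectors, say $\alpha$, with probability at least $1/2$. Finally, $\Pr[\alpha^\pi=\alpha]\ge\mathcal C^{-n}$. ∎

Adding white noise of sufficiently small variance to both signals leaves their measurements identically distributed, and changes only the factor $1/2$.

Well below $1/\mu$ there are no collisions between sparse vectors. We instead cancel the significant entries with a tail of small energy. What matters is that this tail can be drawn from a large set of columns.

**Lemma 4.** *Fix $0<\eta\le1/10$ and let $1\le k\le2\sqrt N$. Let $n$ be the largest power of two not exceeding $\max(1,\eta^2k/16)$. There is a real vector $z=\beta-\beta'$ with $\Phi z=0$, $\|z\|\ge1$ and $\sigma_k(z)\le\eta$. Here $\beta'$ is supported on the Walsh basis, $\beta$ is supported off it, and*
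$$\|\beta'\|_1\le2\sqrt n,\qquad\|\beta\|_1\le2\sqrt{N/n},\qquad\|\beta\|^2\le8n^2/N .$$

*Proof.* Write $n=2^h$. Let $V=\operatorname{span}(1,\xi,\dots,\xi^{h-1})$ and $U=\{x:\operatorname{Tr}(vx)=0\text{ for all }v\in V\}$. Let $u=1_U/\sqrt{|U|}$. Products of two elements of $V$ span a space of dimension at most $2h$. Therefore
$$\mathcal T=\{t\ne0:\operatorname{Tr}(vv'/t)=0\text{ for all }v,v'\in V\}$$
has at least $N/n^2-1\ge N/(2n^2)$ elements.

Fix $t\in\mathcal T$, and let $P$ be the matrix of $\operatorname{Tr}(txy)$. The space $R=t^{-1}V$ lies in $U$ and is orthogonal to $U$ under this form. So $Q(x+y)=Q(x)+Q(y)$ for $x\in U$ and $y\in R$. It follows that $\langle\varphi_{P,b},u\rangle=0$ unless $Q|_R=0$, which holds for at most $N/n$ values of $b$. The coefficients of $u$ in the basis $P$ thus have $\ell_2$ norm $1$ and $\ell_1$ norm at most $\sqrt{N/n}$.

To obtain real coefficients, note that $\sum_b\varphi_{P,b}(x)\varphi_{P,b}(y)$ vanishes for $x\ne y$. For $x=y$ it equals $\pm\chi_t(x)$, where $\chi_t(x)=(-1)^{\operatorname{Tr}(\sqrt t\,x)}$ and the sign depends only on $t$. Hence
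$$\sum_b2\operatorname{Re}\langle\varphi_{P,b},u\rangle\,\varphi_{P,b}=u\pm\chi_tu .$$
Average this identity over $t\in\mathcal T$. Let $\beta$ be the coefficient vector on the left, and let $\beta'$ be the Walsh expansion of the right side. The bounds on $\beta$ follow, because different $t$ use different bases.

Index the Walsh functions by $F$ through the trace. The expansion of $u$ has entries $\pm n^{-1/2}$ on $V$, and that of $\chi_tu$ has such entries on $\sqrt t+V$. So $\|\beta'\|_1\le2\sqrt n$. Moreover $\sqrt t\notin V$, since $t=v^2$ would give $\operatorname{Tr}(v^2/t)=\operatorname{Tr}(1)=1$. Thus $\|z\|\ge\|\beta'\|\ge1$.

If $n\le\eta^2k/16$, then $\sigma_k(\beta')\le\|\beta'\|_1/\sqrt k\le\eta/2$. Otherwise $n=1$ and $\mathcal T=F\setminus\{0\}$, so that $\sigma_1(\beta')=(N-1)^{-1/2}\le\eta/2$. In both cases $\|\beta\|\le\sqrt8\,n/\sqrt N\le\eta/2$. Hence $\sigma_k(z)\le\eta$. ∎

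**Theorem 5.** *Fix $K\ge1$. For $1\le k\le2\sqrt N$,*
$$\delta(k,K)\ge\exp\Big(-O\big(K^4(N/k)(\ln2k+rm)\big)\Big).$$

*Proof.* Let $\mathcal E=\{\alpha:\|\alpha\|>K(\sigma_k(\alpha)+\|\Phi\alpha\|)\}$. Suppose that a decoder has worst-case failure probability $\delta$. Any $f$ is a noisy measurement of the zero signal, so $\|\Delta(f)\|\le K\|f\|$ with probability at least $1-\delta$. If $\alpha^\pi\in\mathcal E$ and $f=\Phi\alpha^\pi$, this inequality makes the error exceed $K\sigma_k(\alpha)$. So $\delta\ge(1-\delta)\Pr[\alpha^\pi\in\mathcal E]$ for every $\alpha$. Averaging over $\alpha$ gives
$$\delta(k,K)\ge\tfrac12\mathcal R(\mathcal E)\tag{3}$$
for every permutation invariant distribution $\mathcal R$ on $\mathbb R^{\mathcal C}$.

Take $z$ from Lemma 4 with $\eta=1/(10K)$. Put
$$w=4\sqrt{N/n}\ge\|z\|_1,\qquad a=\eta^2/w,\qquad s=w/a,\qquad q=s/\mathcal C\le1/2 .$$
Round each $z_i$ independently to one of the two nearest multiples of $a$, preserving its mean, and call the result $X$. The variance of $X_i$ is at most $a|z_i|$. Since $\Phi z=0$ and the columns are unit vectors,
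$$\mathbb E\|X-z\|^2=\mathbb E\|\Phi X\|^2\le aw=\eta^2 .$$
With probability at least $1/2$ both norms are at most $2\eta$. Then $\|X\|\ge4/5$ and $\sigma_k(X)+\|\Phi X\|\le5\eta$, so $X\in\mathcal E$.

Let $\mathcal R$ have independent entries, equal to $0$ with probability $1-q$, and to each of $\pm ja$ with probability $q2^{-j-1}$ for $j\ge1$. Put $p_i=|z_i|/a$. The relative entropy of $X_i$ with respect to one entry of $\mathcal R$ is at most $p_i\ln(4p_i/q)+2q$ if $p_i\le1$. If $p_i>1$, it is at most $\ln(1/q)+(p_i+1)\ln2$. In both cases it is at most
$$p_i\ln(1+p_i/q)+2p_i+2q .$$

The last two terms sum to at most $4s$. On the Walsh basis we have $\sum p_i\le8\sqrt N/\eta^2$ and $p_i/q\le\mathcal C$. On the other columns, Jensen's inequality gives
$$\sum p_i\ln(1+p_i/q)\le s\ln\big(1+\mathcal C\|\beta\|^2/w^2\big)\le s\ln(1+N^rn^3).$$
Now $s=16N/(n\eta^2)$ and $\eta^2k/32\le n\le k$. Also $\sqrt N\ln N=O((N/k)\ln2k)$. The total relative entropy is therefore $D=O(K^4(N/k)(\ln2k+rm))$.

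The data processing inequality gives $D\ge\frac12\ln(1/\mathcal R(\mathcal E))-\ln2$. The theorem follows from (3). ∎

## IV. The Reconstruction Algorithms

We match these bounds with two decoders. The first is for $k\le1/(8\mu)$. It outputs a $k$-sparse vector $\hat\alpha$ that minimizes $\|f-\Phi\hat\alpha\|_*$, where
$$\|f\|_*=\max_{|T|=2k}\|\Phi_T^\dagger f\| .$$

The second is for all $k\le k_*=\lfloor c_0N/\ell\rfloor$, where $c_0$ is a small absolute constant. It searches only over supports that are not unusually correlated with any short sum of columns.

Let $\underline t$ be the largest power of two not exceeding $1/(4\mu)$. A *scale* is a power of two $t$ with $\underline t\le t\le2k_*$. For each scale put
$$s_t=\lceil t/\ell\rceil,\qquad\tau_t=\frac AN\Big(\frac{2k_*}t\Big)^{3/4},\qquad A=2^{23}.$$
Let $\mathcal N_t$ be the set of normalized nonzero sums of $s_t$ terms $\zeta\varphi_j$, where $\zeta\in\{\pm1,\pm i\}$ and repetition is allowed. This set contains every column. Since $s_t\le2t/\ell$, it has at most $(4\mathcal C)^{s_t}\le2^{4t}$ elements.

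Call a set $S$ of $k$ columns *good* if, for every scale $t$ and every $u\in\mathcal N_t$, fewer than $t/8$ indices $j\in S$ satisfy $|\langle\varphi_j,u\rangle|^2>\tau_t$. The second decoder outputs a vector $\hat\alpha$, supported on a good set, that minimizes $\|f-\Phi\hat\alpha\|$.

## V. Analysis of the Algorithms

We begin with the StRIP, which will control the tail of the signal. As in [2], the amplitudes are fixed and only their positions are random. The proof uses a martingale, as in [1] and [2]. Revealing the entries in decreasing order of size makes its increments small whatever the value of $k$.

**Theorem 6.** *Fix $0<\epsilon\le1$. If $v\in\mathbb C^{\mathcal C}$ is a $k$-sparse unit vector and $k\le\epsilon\mathcal C/32$, then*
$$\Pr\big[\,\big|\|\Phi v^\pi\|^2-1\big|>\epsilon\big]\le\mathcal C^{-c\epsilon/\mu}.$$
*If $\epsilon<1$ and $k\ge3\epsilon/\mu$, then for some real $k$-sparse unit vector this probability is at least $\mathcal C^{-3\epsilon/\mu}$.*

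*Proof.* For the lower bound, take $\alpha,\alpha'$ from Lemma 2. Retain $j=\lfloor\epsilon n\rfloor+1$ random entries of each, and add the results to get $v$. Then $\|v\|^2=2j$ and $\mathbb E\|\Phi v\|^2=2j(1+j/n)$. So some choice of $v$ has distortion greater than $\epsilon$. It satisfies $v^\pi=v$ with probability at least $\mathcal C^{-2j}$, and $2j\le3\epsilon/\mu$.

For the upper bound, assume at first only that $k\le\mathcal C/2$. Order the entries so that $|v_1|\ge|v_2|\ge\cdots$, and put
$$f_j=\sum_{i\le j}v_i\varphi_{\pi_i},\qquad X_j=2\operatorname{Re}\langle f_{j-1},v_j\varphi_{\pi_j}\rangle,\qquad Z_j=\sum_{i\le j}X_i=\|f_j\|^2-\sum_{i\le j}|v_i|^2 .$$
The ordering gives $|X_j|\le2\mu|v_j|\sum_{i<j}|v_i|\le2\mu$. Hence $|Z_j|\le\epsilon/4$ for $j\le j_0=\lfloor\epsilon/(8\mu)\rfloor$, and we may assume that $k>j_0$.

Let $T$ be the first $j$ with $Z_j>\epsilon$, or $k$ if there is none. For $j_0<j\le T$ we have $\|f_{j-1}\|^2\le2$ and $|v_j|^2\le1/j\le8\mu/\epsilon$. Condition on $\pi_1,\dots,\pi_{j-1}$. The law of $\pi_j$ is then at most twice the uniform law. Also $X_j^2\le8|v_j|^2W/N$, where $W$ is defined as in Lemma 1 for the direction of $f_{j-1}$.

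Put $\theta=\gamma\ln\mathcal C/(2\mu)$. Then $e^{\theta|X_j|}\le\mathcal C^\gamma$ always. When $W\le N^{3/16}$, we have the better bound $\theta^2X_j^2\le16\gamma^2\ell^2N^{-5/16}/\epsilon\le1$. Lemma 1 therefore gives
$$\mathbb E\big[X_j^2e^{\theta|X_j|}\mid\pi_1,\dots,\pi_{j-1}\big]\le16(e+1)|v_j|^2/N\le60|v_j|^2/N .$$
Let $m_j$ be the conditional mean of $X_j$, and let $M=\sum_{j_0<j\le T}(X_j-m_j)$. From $e^x\le1+x+x^2e^{|x|}$ and successive conditioning we get $\mathbb Ee^{\pm\theta M}\le e^{60\theta^2/N}$. Since $\theta/N\to0$,
$$\Pr[|M|>\epsilon/4]\le2e^{-\theta\epsilon/8}.\tag{4}$$

It remains to bound the means. Put $g_j=\sum_{i\le j}\varphi_{\pi_i}$. Because the columns sum to zero,
$$m_j=-\frac{2\operatorname{Re}\langle f_{j-1},v_jg_{j-1}\rangle}{\mathcal C-j+1}.$$
First apply (4) with $\epsilon=1$ to a vector with $n\le\mathcal C/2$ equal entries. For this vector $m_j\le0$, so $Z_T\le1/4+M$. Hence $\Pr[\|g_n\|^2>2n]\le2e^{-\theta/8}$. Except with probability $\mathcal Ce^{-\theta/8}$, we thus have $\|g_n\|^2\le2n$ for all $n\le\mathcal C/2$.

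On this event, the original vector has $|m_j|\le8|v_j|\sqrt j/\mathcal C\le8/\mathcal C$ for $j\le T$. If $k\le\epsilon\mathcal C/32$ and $|M|\le\epsilon/4$, then $|Z_T|\le3\epsilon/4$, which forces $T=k$. The total failure probability is at most $(\mathcal C+2)\,\mathcal C^{-\gamma\epsilon/(16\mu)}$. This suffices because $1/\mu\ge m^4$. ∎

Split an arbitrary $v\in\mathbb C^{\mathcal C}$ into $32$ pieces of equal length, and apply Theorem 6 to each with $\epsilon=1$. This gives
$$\Pr\big[\|\Phi v^\pi\|>8\|v\|\big]\le\mathcal C^{-c/\mu}.\tag{5}$$

Theorem 6 holds far beyond $k=N$, so the StRIP alone cannot imply reconstruction. We need an estimate that is uniform over the amplitudes and over the competing supports.

**Theorem 7.** *Let $k\le k_*$. A uniformly random set of $k$ columns is good except with probability $\mathcal C^{-c/\mu}$. If $S$ and $S'$ are good, then the principal submatrix $H_{S\cup S'}$ has norm at most $1/2$.*

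*Proof.* Fix a scale $t$ and $u\in\mathcal N_t$. Put $\rho=2k_*/t\ge1$ and $p=\Pr[W>A\rho^{3/4}]$. The probability that at least $t/8$ of the $k$ columns exceed the threshold is at most
$$\binom k{t/8}p^{t/8}\le(4e\rho p)^{t/8}.$$
Lemma 1 gives $\rho p\le2/A^2$. After a union bound over $\mathcal N_t$, the scale $t$ fails with probability at most $2^{-t}$.

If $t<N^{2/3}$, then $\rho\ge N^{1/4}$, and Lemma 1 gives the stronger bound $\rho p\le\mathcal C^{-\gamma}$. Such a scale fails with probability at most $\mathcal C^{-\gamma t/16}$. Since $\underline t>1/(8\mu)$ and $\ell/\mu\le m^2\sqrt N$, summing over the scales proves the first assertion.

For the second, let $U=S\cup S'$ and $\lambda=\|H_U\|$. For each $u\in\mathcal N_t$, at most $t/4$ indices of $U$ exceed the threshold $\tau_t$. Apply this with $u=\varphi_i$, and sort the numbers $|H_{ji}|^2$ for $j\in U$. Those with rank in $(t',2t']$ are at most $\tau_{t'}$. So for every scale $t$ and every $J\subseteq U$ with $|J|\le t$,
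$$\sum_{j\in J}|H_{ji}|^2\le\underline t\mu^2+\sum_{t'<t}t'\tau_{t'}\le\mu+6t\tau_t .\tag{6}$$

Let $q_t$ be the maximum, over $2t$-sparse unit vectors $y$ supported on $U$, of the $t$th largest value of $|(Hy)_j|$ for $j\in U$. Set $q_t=0$ if $|U|<t$. Choose $y$ attaining the maximum, and let $J$ index the $t$ largest values.

Write $y$ as a nonnegative combination of coordinate vectors multiplied by $\pm1$ or $\pm i$, with total weight $w\le2\sqrt t$. Sample $s_t$ of these vectors independently, in proportion to their weights. Let $\tilde y$ be $w/s_t$ times their sum. Then $\mathbb E\tilde y=y$ and $w^2/s_t\le4\ell$. By (6),
$$\mathbb E\|(H\tilde y-Hy)_J\|^2\le4\ell(\mu+6t\tau_t),\qquad\mathbb E\|\Phi\tilde y\|^2\le1+\lambda+4\ell\le\lambda+5\ell .$$
Fix a sample for which both quantities are at most three times these bounds.

The vector $\Phi\tilde y$ is a multiple of a member of $\mathcal N_t$. Remove from $J$ the at most $t/4$ indices that exceed the threshold for this member, and the at most $s_t\le t/4$ indices in the support of $\tilde y$. At least $t/2$ indices remain, and each satisfies
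$$|(H\tilde y)_j|^2=|\langle\varphi_j,\Phi\tilde y\rangle|^2\le3\tau_t(\lambda+5\ell).$$
Summing $q_t^2\le2|(H\tilde y-Hy)_j|^2+2|(H\tilde y)_j|^2$ over $t/2$ of them gives
$$tq_t^2\le48\ell\mu+320(\ell+\lambda)\,t\tau_t .\tag{7}$$

Let $G(s,t)$ be the largest norm of a submatrix of $H_U$ with at most $s$ rows and $t$ columns. This function is symmetric. Separating the $t$ largest entries of $Hy$ from the rest shows that $G(2t,s)^2\le G(t,s)^2+tq_t^2$ for $s\le2t$. Two applications give
$$G(2t,2t)^2\le G(t,t)^2+2tq_t^2 .$$
We have $G(\underline t,\underline t)\le1/4$. There are at most $m$ scales, and $\sum_tt\tau_t\le14Ac_0/\ell$. Summing (7) over the scales yields
$$\lambda^2\le\tfrac1{16}+96m\ell\mu+8960Ac_0(1+\lambda).$$
Here $m\ell\mu\le1/m$. For small $c_0$ the right side is at most $\frac18+\frac1{16}(1+\lambda)$, and so $\lambda\le1/2$. ∎

For small $k$, the tail of the signal obeys a stronger estimate than (5) in the norm used by the first decoder.

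**Lemma 8.** *Fix $r$. There are constants $L_r,c_r>0$ such that, for $k\le1/(8\mu)$ and every $v\in\mathbb C^{\mathcal C}$,*
$$\Pr\big[\|\Phi v^\pi\|_*>L_r\|v\|\big]\le\exp\big(-c_r(N/k)\ln2k\big).$$

*Proof.* Assume that $\|v\|=1$. Then $\|\Phi v^\pi\|_*\le1+\max_{|T|=2k}\|(Hv^\pi)_T\|$. Fix $T$ and a unit vector $y$ supported on $T$, and put $a=Hy$.

For a uniformly random index $i$, the variable $Y=N|a_i|^2$ is at most $M=2k4^r$. Off $T$ we have $a_i=\langle\varphi_i,\Phi y\rangle$, and $\|\Phi y\|^2\le5/4$ by Gershgorin's theorem. Lemma 1 gives
$$\mathbb EY^2\le2(5/4)^2+2kM^2/\mathcal C\le5 .$$
Comparing power series shows that $e^{Y\ln M/M}\le1+Y\ln M/M+Y^2/M$. Therefore
$$\mathbb E\exp(E|a_i|^2)\le5,\qquad\text{where } E=N\ln M/M .$$
The centered real and imaginary parts of $a_i$ are thus subgaussian with variance proxy $O(1/E)$. Since $\sum_ia_i=-\sum_iy_i$, the mean contributes at most $\sqrt{2k/\mathcal C}\le1$ to $\langle a,v^\pi\rangle$.

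The entries of a randomly permuted real vector are negatively associated [15]. Consequently the moment generating function of a nonnegative combination of them is at most what it would be for independent entries. Split $v$ into four nonnegative parts and $a$ into its real and imaginary parts. We obtain
$$\Pr\big[|\langle y,Hv^\pi\rangle|>1+s\big]\le16e^{-cs^2E}.$$
Take a union bound over $T$ and over a $1/2$-net of unit vectors $y$. There are at most $\mathcal C^{2k}5^{4k}$ choices. Since $k\le\sqrt N$, the logarithm of this number is $O_r(E)$. A large constant $s=s(r)$ completes the proof. ∎

We can now determine the failure exponent.

**Theorem 9.** *(a) Let $r\le m/2-4\log_2m$, $K\ge24$ and $\sqrt2/\mu\le k\le c_0N/\log_2\mathcal C$. Then*
$$\tfrac12\,\mathcal C^{-\sqrt2/\mu}\le\delta(k,K)\le\mathcal C^{-c/\mu}.$$
*The upper bound also holds for all smaller $k$.*

*(b) Fix $r$ and a constant $K$ that is sufficiently large in terms of $r$. For $1\le k\le2\sqrt N$,*
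$$c_r\,\frac Nk\ln2k\ \le\ \ln\frac1{\delta(k,K)}\ \le\ O\Big(K^4\,\frac Nk\,(\ln2k+rm)\Big).$$

*Proof.* The lower bounds on $\delta$ are Theorems 3 and 5. For the upper bounds put $v=\alpha-\alpha_k$.

For (a), use the second decoder. By Theorem 7 and (5), except with probability $\mathcal C^{-c/\mu}$, the positions of the $k$ largest entries form a good set and $\|\Phi v^\pi\|\le8\|v\|$. Theorem 7 and the minimality of $\hat\alpha$ then give
$$\tfrac1{\sqrt2}\|\hat\alpha-\alpha_k^\pi\|\le\|\Phi(\hat\alpha-\alpha_k^\pi)\|\le2\|f-\Phi\alpha_k^\pi\|\le16\|v\|+2\|\nu\| .$$
Hence $\|\hat\alpha-\alpha^\pi\|\le24\sigma_k(\alpha)+3\|\nu\|$.

For (b), the range $k>1/(8\mu)$ follows from (a), because there $\ell/\mu$ and $(N/k)\ln2k$ have the same order for fixed $r$. If $k\le1/(8\mu)$, then $\|H_T\|\le1/4$ whenever $|T|\le2k$. So $\|\Phi\beta\|_*\ge\frac34\|\beta\|$ for every $2k$-sparse $\beta$, and $\|\nu\|_*\le2\|\nu\|$. The first decoder therefore satisfies
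$$\tfrac34\|\hat\alpha-\alpha_k^\pi\|\le2\|f-\Phi\alpha_k^\pi\|_*\le2\|\Phi v^\pi\|_*+4\|\nu\| ,$$
and Lemma 8 completes the proof. ∎

For $r=0$ the two parts give (2). For fixed $r\ge1$, the bounds in (b) have the same order whenever $k$ is at least a fixed positive power of $N$. Both upper bounds on $\delta$ remain valid for complex signals and for noise chosen after $\pi$.

We have not determined the exponent for fixed $r\ge1$ and $k=N^{o(1)}$, for growing $r$ and $k<\sqrt2/\mu$, or for $r>m/2-4\log_2m$. We also do not know whether a decoder with the sublinear running time of [1] can attain these exponents.
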